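# A Doubly Logarithmic Complexity Bound for $\ell_p$ Regularized Quadratic Minimization on the Nonnegative Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract** Bian, Chen and Ye asked whether an $\epsilon$ scaled stationary point of a quadratic function plus $\lambda\sum_i x_i^p$, $0<p<1$, can be reached in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations. We show that on the nonnegative orthant, with a bounded level set, a descent method reaches an $\epsilon$ scaled second order stationary point in $O(\log\log\epsilon^{-1})$ iterations of $O(n^3)$ arithmetic operations each. The quadratic may be indefinite, no nondegeneracy is assumed, and the constant in the iteration bound does not depend on $n$. An example with $p=1/3$ shows that this order is optimal for algorithms built from arithmetic, square roots and cube roots. The bound holds for every penalty in the class of Bian, Chen and Ye whose second derivative is concave. For every other piecewise smooth penalty in that class, descending to a scaled stationary point is CLS-hard when $\epsilon$ is given in binary. For penalties with concave second derivative we also treat linear equations, and we obtain an $O(\epsilon^{-1})$ bound for $\epsilon$ complementarity under box constraints.

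**Keywords** non-Lipschitz optimization · complexity analysis · Newton's method · local minimizer · CLS-hardness

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05 · 49M15

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\ge 0}\quad f(x)=H(x)+\sum_{i=1}^n\psi(x_i),\qquad H(x)=\tfrac12x^TQx+c^Tx,\qquad \psi(t)=\lambda\varphi(t^p). \tag{1}$$

Here $Q$ is symmetric, $\lambda>0$ and $0<p<1$. As in [2], the function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave, and continuously differentiable on $(0,\infty)$, with $\varphi(0)=0$. We exclude $\varphi\equiv0$. Thus $\psi$ is concave and $\psi(t)/t\to\infty$ as $t\downarrow0$. The choice $\varphi(s)=s$ gives the $\ell_p$ penalty.

Let $X=\mathrm{diag}(x)$ and $\epsilon\in(0,1]$. Following [2], a point $x\ge0$ is an *$\epsilon$ scaled second order stationary point* if

$$\|X\nabla f(x)\|_\infty\le\epsilon\quad\text{and}\quad X\nabla^2f(x)X\succeq-\sqrt\epsilon\, I, \tag{2}$$

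where entries that belong to zero coordinates are read as zero. The first inequality alone defines an *$\epsilon$ scaled first order stationary point*. The origin always satisfies (2). The task is therefore to satisfy (2) together with $f(x)\le f(x^0)$ for a given starting point $x^0$. Three lines of earlier work bear on this task.

**Quadratic or concave objectives.** Ye [17] computed $\epsilon$ KKT points of quadratic programs in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations, and Haeser, Liu and Ye [9] gave an $O(\epsilon^{-1})$ analysis. Ge, Jiang and Ye [8] obtained Ye's rate for $\sum_i x_i^p$ under linear constraints. Fearnley, Goldberg, Hollender and Savani [7] proved that computing a KKT point of a box constrained quadratic program is complete for the class CLS, which is not believed to admit polynomial algorithms.

**Non-Lipschitz, nonconvex.** Global minimization of least squares plus an $\ell_p$ penalty is strongly NP-hard [4]. For smooth $H$, Bian, Chen and Ye [2] proved the bound $O(\epsilon^{-2})$ for first order points and, with the $\ell_p$ penalty, $O(\epsilon^{-3/2})$ for second order points. They had aimed at $O(\epsilon^{-1}\log\epsilon^{-1})$, and they left that bound open even for (1) with $\varphi(s)=s$. The rate $O(\epsilon^{-3/2})$ was extended to linear constraints in [9]. Chen, Toint and Wang [5] bound the number of evaluations by $O(\epsilon^{-(k+1)/k})$ using models of odd order $k$, without counting the cost of minimizing the models. Local quadratic convergence is known under a second order sufficient condition at the limit [18], but this gives no worst-case bound.

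**Third order structure.** Ahmadi and Zhang [1] find local minimizers of cubic polynomials through the convex region on which the Hessian is positive semidefinite. Nesterov [12] controls the variation of a Hessian through its positivity at two opposite points. He and Zhang [10] combine Newton steps with symmetric trial points to obtain $\tilde O(\epsilon^{-4/3})$ for smooth unconstrained problems. Section 2 uses all three ideas.

We show that the worst-case complexity of (1) is doubly logarithmic in $1/\epsilon$ whenever $\psi''$ is concave and the level set is bounded. The $\ell_p$ penalty has concave $\psi''$. For comparison, a single iteration of the second order method in [2] solves a ball constrained quadratic program, and the bound used there for that subproblem is already $O(\log\log\epsilon^{-1})$ [16].

The proof rests on one inequality. If $x\pm d\ge0$ and $|d_i|=x_i>0$, then

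$$f(x+d)+f(x-d)\le 2f(x)+d^T\nabla^2f(x)d-\kappa(x_i),$$

where $\kappa$ is a positive function determined by $\psi$. A direction of small or negative curvature, followed all the way to the boundary, thus yields a decrease that does not depend on $\epsilon$. We turn every failure of Newton's method into such a direction or into a direct decrease.

Table 1 lists the results. Theorems 1–3 assume that $\psi''$ is concave.

| Problem | Output | Dependence on $\epsilon$ | Source |
|---|---|---|---|
| Quadratic or $\ell_p$ alone, linear constraints | $\epsilon$ KKT point | $O(\epsilon^{-1}\log\epsilon^{-1})$ | [8,17] |
| Smooth plus $\ell_p$ | (2) | $O(\epsilon^{-3/2})$ | [2,9] |
| (1), bounded level set | (2) and $f\le f(x^0)$ | $O(\log\log\epsilon^{-1})$ | Theorem 1 |
| (1) with $Ax=q$, $f$ bounded below | local minimizer below a given level $\alpha>f(x^0)$, to relative error $\epsilon$ | $O(\log\log\epsilon^{-1})$ | Theorem 2 |
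| (1) with $x\le b$ | $\epsilon$ complementarity and $f\le f(x^0)+O(\epsilon)$ | $O(\epsilon^{-1})$ | Theorem 3 |
| (1), $\psi$ piecewise smooth, $\psi''$ not concave | first order point with $f\le f(x^0)$ | CLS-hard for binary $\epsilon$ | Theorem 4 |

*Table 1: Dependence of the complexity on the accuracy*

Section 2 develops the basic procedure, and Section 3 derives the complexity bounds. Section 4 proves the hardness results. Section 5 applies the theorems to standard penalties and states what remains open.

An *iteration* consists of $O(n^3)$ exact arithmetic operations, comparisons and square roots, and $O(n^2)$ evaluations of $\psi,\psi',\psi''$. We write $\operatorname{llog}t=\log_2\log_2(4+t)$ and $t_+=\max\{t,0\}$.

## 2 Newton's Method with Reflections

In this section the feasible set is $\Omega=\{x\ge0:Ax=q\}$, where the equations may be absent. The penalty may vary with the coordinate, so that $f=H+\sum_i\psi_i(x_i)$.

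**Assumption 2.1** Each $\psi_i$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. Moreover, $\psi_i(0)=0$ and $\psi_i''$ is concave.

For $t>0$, put

$$\kappa_i(t)=2\psi_i(t)-\psi_i(2t)+t^2\psi_i''(t).$$

### 2.1 Concave Hessians

Fix $x\in\Omega$ with support $S$. Let $\mathcal F$ be the set of points of $\Omega$ with support exactly $S$, and let

$$L=\{d: Ad=0,\ d_i=0\text{ for }i\notin S\}.$$

Derivatives at points of $\mathcal F$ are taken in the variables of $S$. Matrix inequalities and definiteness refer to quadratic forms on $L$. By Assumption 2.1, the map $z\mapsto\nabla^2f(z)$ is concave on $\mathcal F$ in the order $\succeq$.

The *reflection* of $z\in\mathcal F$ along $v\in L\setminus\{0\}$ is the pair of points $z\pm tv$, where $t=\min\{z_i/|v_i|:v_i\ne0\}$. Both points lie in $\Omega$. If $i$ attains the minimum, one of them has $i$th coordinate zero.

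**Lemma 1** *The functions $\kappa_i$ are nonnegative. With $t$ and $i$ as above,*

$$f(z+tv)+f(z-tv)\le2f(z)+t^2v^T\nabla^2f(z)v-\kappa_i(z_i).$$

*Proof* For $0\le h<s$, concavity of $\psi_j''$ gives

$$\begin{aligned}&\psi_j(s+h)+\psi_j(s-h)-2\psi_j(s)-h^2\psi_j''(s)\\&\qquad=\int_0^h(h-u)\big[\psi_j''(s+u)+\psi_j''(s-u)-2\psi_j''(s)\big]du\le0.\end{aligned} \tag{3}$$

By continuity the left side is also nonpositive for $h=s$, where it equals $-\kappa_j(s)$. Sum over $j\in S$ with $s=z_j$ and $h=t|v_j|$. The corresponding expression for the quadratic $H$ is zero. ∎

Call $d\in L$ *safe at $x$* if both $x+d$ and $x-d$ lie in the convex set

$$\mathcal C=\{z\in\mathcal F:\nabla^2f(z)\succeq0\}.$$

The safe vectors form a symmetric convex set.

**Lemma 2** *If $d$ is safe at $x$ and $0\le\theta\le1$, then*

$$(1-\theta)\nabla^2f(x)\preceq\nabla^2f(x+\theta d)\preceq(1+\theta)\nabla^2f(x).$$

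*Proof* Concavity gives the lower bound, for both $d$ and $-d$. It also gives $\nabla^2f(x+\theta d)\preceq2\nabla^2f(x)-\nabla^2f(x-\theta d)$, and the upper bound follows. ∎

When $\nabla^2f(x)\succ0$, write $\|d\|_x^2=d^T\nabla^2f(x)d$. The *Newton step* $e=e(x)$ is the minimizer of $\nabla f(x)^Te+\frac12\|e\|_x^2$ over $L$. Its length $\|e\|_x$ equals the dual norm of $\nabla f(x)$ on $L$.

**Lemma 3** *Let $\nabla^2f(x)\succ0$ and $0<\theta\le1/4$, and suppose that $e/\theta$ is safe at $x$. Then $x^+=x+e$ lies in $\mathcal F$, $\nabla^2f(x^+)\succ0$, and*

$$|e_i|\le\theta x_i,\qquad f(x^+)\le f(x),\qquad \|e(x^+)\|_{x^+}\le\frac{\theta\|e\|_x}{2\sqrt{1-\theta}}.$$

*Proof* The first inequality holds because $x\pm e/\theta\ge0$. By Lemma 2, the Hessian at $x+te$ lies between $(1-t\theta)\nabla^2f(x)$ and $(1+t\theta)\nabla^2f(x)$ for $t\in[0,1]$. Hence

$$f(x^+)-f(x)\le-\|e\|_x^2+\tfrac{1+\theta}2\|e\|_x^2\le0.$$

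As a linear form on $L$,

$$\nabla f(x^+)=\int_0^1[\nabla^2f(x+te)-\nabla^2f(x)]e\,dt.$$

Its dual norm at $x$ is at most $\theta\|e\|_x/2$. Passing to the dual norm at $x^+$ costs a factor of at most $(1-\theta)^{-1/2}$. ∎

The next lemma gives a certificate of quadratic convergence, in the spirit of Smale's approximate zeros [15].

**Lemma 4** *Let $\nabla^2f(x)\succ0$ and $\rho>0$. Suppose that every $d\in L$ with $\|d\|_x\le\rho$ is safe at $x$, and that $\|e(x)\|_x\le\rho/4$. Then the Newton iterates $y^0=x$, $y^{k+1}=y^k+e(y^k)$ stay in $\mathcal F$, have positive definite Hessians, and do not increase $f$. They satisfy*

$$\|e(y^k)\|_{y^k}\le4^{-2^k}\rho,\qquad |y_i^l-y_i^k|\le2\cdot4^{-2^k}y_i^k\quad(l\ge k). \tag{4}$$

*They converge to a point $x^*\in\mathcal F$ at which $\nabla f$ vanishes on $L$ and $\nabla^2f\succ0$.*

*Proof* Put $\theta_k=4^{-2^k}$, $\rho_0=\rho$ and $\rho_{k+1}=(1-\theta_k)^{3/2}\rho_k$. We show by induction that the $\|\cdot\|_{y^k}$ ball of radius $\rho_k$ about $y^k$ lies in $\mathcal C$, and that $\|e(y^k)\|_{y^k}\le\theta_k\rho_k$.

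If this holds for $k$, then Lemma 3 applies with $\theta=\theta_k$. The ball of radius $(1-\theta_k)\rho_k$ about $y^{k+1}$ in the old norm lies in $\mathcal C$. By Lemma 2 it contains the ball of radius $\rho_{k+1}$ in the new norm. Also

$$\|e(y^{k+1})\|_{y^{k+1}}\le\frac{\theta_k^2\rho_{k+1}}{2(1-\theta_k)^2}\le\theta_{k+1}\rho_{k+1}.$$

This completes the induction.

Step $k$ changes each coordinate, and the Hessian, by a factor between $1-\theta_k$ and $1+\theta_k$. Since $\sum_{j\ge k}\theta_j\le\frac43\theta_k\le\frac13$, the remaining claims follow. ∎

### 2.2 The Reflection Algorithm

A *round* takes a point $x\in\Omega$ and a number $\delta>0$, and works with the radius $r=\sqrt{\delta/8}$. It uses the following test on vectors $d\in L$ with $\|d\|_x=r$.

> **Probe$(d)$**
>
> P1. If $|d_i|>x_i/2$ for some $i$, end the round with the reflection of $x$ along $d$.
>
> P2. If $f(z)\le f(x)-\delta/8$ for some $z\in\{x+d,x-d\}$, end the round with $z$.
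>
> P3. If $\nabla^2f(z)\not\succ0$ for some $z\in\{x+d,x-d\}$, find $v\in L\setminus\{0\}$ with $v^T\nabla^2f(z)v\le0$. End the round with the reflection of $z$ along $v$.

If the probe does not end the round, then $d$ is safe.

> **Round$(x,\delta)$**
>
> R1. If $L=\{0\}$, end with $x$. If $\nabla^2f(x)\not\succ0$, end with the reflection of $x$ along some $v\in L\setminus\{0\}$ with $v^T\nabla^2f(x)v\le0$.
>
> R2. Compute $e=e(x)$ and $\theta=\|e\|_x/r$.
>
> R3. If $\theta>1/(4n)$, call Probe$(e/\theta)$. If it does not end the round, then end with $x+e/(4\theta)$ when $\theta>1/4$, and otherwise replace $x$ by $x+e$ and return to R2.
>
> R4. If $\theta\le1/(4n)$, let the columns $u_j$ of $U$ be a basis of $L$ that is orthonormal for $\|\cdot\|_x$. For each point $z=x\pm ru_j/\sqrt n$, test whether
> $$z\in\mathcal F\quad\text{and}\quad\|U^T[\nabla^2f(z)-\nabla^2f(x)]U\|_F\le1,$$
> where $\|\cdot\|_F$ is the Frobenius norm. If all tests pass, end with $x$. Otherwise call Probe$(ru_j)$ for an index $j$ that fails.

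**Proposition 1** *Under Assumption 2.1, Round$(x,\delta)$ ends after $O(\operatorname{llog}n)$ iterations with one of the following outcomes.*

**(A)** *A point $y\in\mathcal F$ with $f(y)\le f(x)-\delta/400$.*

**(B)** *Two points $y,y'\in\Omega$ with supports in $S$ such that, for some $i\in S$ and some $t\in[x_i/3,3x_i]$,*

$$y_i=0\quad\text{and}\quad f(y)+f(y')\le2f(x)+\delta/2-\kappa_i(t).$$

**(C)** *A point $y\in\mathcal F$ with $f(y)\le f(x)$ that is* certified*, meaning that $L=\{0\}$ or that Lemma 4 applies at $y$ with some $\rho\le\sqrt\delta$.*

*Proof* By Lemma 3, each return from R3 to R2 keeps the Hessian positive definite, does not increase $f$, and replaces $\theta\le1/4$ by at most $\theta^2$. There are therefore $O(\operatorname{llog}n)$ returns. Together they multiply each coordinate by a factor in $[2/3,3/2]$. In the rest of the proof, $x$ denotes the current iterate.

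*The exits of a probe.* In P1 the reflection has step size less than $2$, so the quadratic term in Lemma 1 is at most $4r^2=\delta/2$. This gives (B). Step P2 gives (A).

If P3 is reached, then $x/2\le x\pm d\le3x/2$, and (3) gives $f(x+d)+f(x-d)\le2f(x)+\delta/8$. Both values exceed $f(x)-\delta/8$, so both are at most $f(x)+\delta/4$. Lemma 1 at $z$ now gives (B).

*The exits of R1 and R3.* Step R1 gives (C) or, by Lemma 1, (B). If $\theta>1/4$ and $d=e/\theta$ is safe, then Lemma 2 gives

$$f(x+d/4)-f(x)\le-\frac{\theta r^2}4+\frac54\cdot\frac{r^2}{32}\le-\frac{3r^2}{128}\le-\frac\delta{400}.$$

This is (A).

*The exits of R4.* If all tests pass, each $ru_j/\sqrt n$ is safe. The convex hull of these vectors and their negatives contains the ball of radius $\rho=r/n$. Since $\|e\|_x\le\rho/4$, we have (C).

If $ru_j$ is safe, then by Lemma 2 its two test matrices have spectral norm at most $1/\sqrt n$, so both tests pass. A failing $ru_j$ is therefore not safe, and its probe ends the round.

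*Cost.* A Cholesky factorization on $L$ either succeeds or exhibits a direction of nonpositive curvature. In R4 the difference of Hessians is a diagonal matrix $\mathrm{diag}(g)$, and

$$\|U^T\mathrm{diag}(g)U\|_F^2=\sum_{i,l}g_ig_l\,(UU^T)_{il}^2.$$

Once $UU^T$ is formed, each test takes $O(n^2)$ operations. So R4 fits in one iteration. ∎

## 3 Complexity Bounds

We return to the penalty $\psi$ of (1) and assume throughout this section that it satisfies Assumption 2.1. We write $\kappa$ for $\kappa_i$ and fix $\beta\ge\max\{1,\max_iQ_{ii}\}$.

**Lemma 5** *(i) $\psi''(t)\to-\infty$ as $t\downarrow0$, and $\kappa$ is positive and continuous on $(0,\infty)$.*

*(ii) The limit $x^*$ of Newton's method from a certified point is a strict local minimizer of $f$ on $\Omega$.*

*Proof* (i) The concave function $\psi''$ has a limit in $[-\infty,\infty)$ at $0$. A finite limit would make $\psi'$ bounded near $0$, contrary to $\psi(t)/t\to\infty$. So the bracket in (3) is negative for $u$ near $s$. Letting $h\uparrow s$ gives $\kappa(s)>0$. Continuity is clear.

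(ii) By Lemma 4, $x^*$ is a strict local minimizer on $x^*+L$. Let $x\in\Omega$ be close to $x^*$, and let $w$ consist of its coordinates outside $S$. On $\ker A$, the map that extracts these coordinates has kernel $L$. Hence there is $x'\in x^*+L$ with $\|x-x'\|=O(\|w\|)$. Then

$$f(x)\ge f(x')-O(\|w\|)+\sum_{i\notin S}\psi(|w_i|).$$

For small $w\ne0$ the right side exceeds $f(x')$, and $f(x')\ge f(x^*)$. ∎

### 3.1 The Nonnegative Orthant

**Assumption 3.1** There is $R\ge1$ such that $\|x\|_\infty\le R$ whenever $x\ge0$ and $f(x)\le f(x^0)$.

Let $\Delta=f(x^0)-\min_{x\ge0}f(x)$. Choose $\tau\in(0,1]$ with $\psi''\le-\beta$ on $(0,\tau]$, and put

$$\delta_*=\min\{\kappa(t):\tau/3\le t\le3R\}>0.$$

For the $\ell_p$ penalty one can take

$$\tau=\min\Big\{1,\Big(\frac{\lambda p(1-p)}\beta\Big)^{1/(2-p)}\Big\},\qquad\delta_*=\lambda\big(2-2^p-p(1-p)\big)(\tau/3)^p.$$

The function $f$ is concave in each single coordinate on $[0,\tau]$. This observation underlies the lower bound theory of Chen, Xu and Ye [6]. A *sweep* visits the coordinates in turn and moves each $x_i\in(0,\tau)$ to the better of $0$ and $\tau$. It costs $O(n^2)$ operations, does not increase $f$, and leaves all nonzero coordinates at least $\tau$.

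> **Descent Algorithm**
>
> Start from $x=x^0$. Perform a sweep and call Round$(x,\delta_*)$.
>
> In case (A), move to $y$ and repeat. In case (B), move to the better of $y$ and $y'$ and repeat. In case (C), continue with Newton's method from $y$.

**Theorem 1** *Consider problem (1) under Assumptions 2.1 and 3.1. The Descent Algorithm never increases $f$. For every $\epsilon\in(0,1]$, it reaches a point with $\|X\nabla f(x)\|_\infty\le\epsilon$ and $X\nabla^2f(x)X\succeq0$ within*

$$O\Big(\big(1+\Delta/\delta_*\big)\operatorname{llog}\big(\beta R^2\delta_*/\epsilon^2\big)\Big)$$

*iterations. It reaches a certified point within $O((1+\Delta/\delta_*)\operatorname{llog}n)$ iterations, and from there it converges at the rate (4) to a strict local minimizer. The implied constants are absolute.*

*Proof* At the start of a round, all nonzero coordinates lie in $[\tau,R]$. In case (B) we therefore have $\kappa(t)\ge\delta_*$, and the better point has value at most $f(x)-\delta_*/4$. So every round that does not end in (C) lowers $f$ by at least $\delta_*/400$. There are at most $1+400\Delta/\delta_*$ rounds. Proposition 1 and Lemma 5 give the claims about the certified point.

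For the bound in terms of $\epsilon$, take any iterate $x$ with $\nabla^2f(x)\succ0$ on $L$. Here $L$ contains the $i$th unit vector for each $i\in S$. Its squared local norm is $Q_{ii}+\psi''(x_i)\le\beta$, so

$$\|X\nabla f(x)\|_\infty\le R\sqrt\beta\,\|e(x)\|_x. \tag{5}$$

After $k\ge1$ returns from R3 to R2 within one round, or after $k$ Newton steps from a certified point, we have $\|e(x)\|_x\le4^{-2^k}\sqrt{\delta_*}$. Hence neither a round nor the final phase can last more than $O(\operatorname{llog}(\beta R^2\delta_*/\epsilon^2))$ iterations without producing the required point. If $L=\{0\}$, then $x=0$, which also qualifies. ∎

The order $\log\log\epsilon^{-1}$ cannot be lowered in general. Renegar [13] proved a bound of this kind for zeros of polynomials, and a short argument gives one here.

**Proposition 2** *Let $n=1$, $f(x)=\frac12(x-6)^2+6x^{1/3}$ and $x^0=6$. Suppose an algorithm starts from a fixed finite set of rationals, uses arithmetic, square roots, cube roots and comparisons, and uses $\epsilon$ only in comparisons. Then it needs $\Omega(\log\log\epsilon^{-1})$ operations to produce $x\ge0$ with $f(x)\le f(x^0)$ and $|xf'(x)|\le\epsilon$.*

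*Proof* Since $f(6)<18=f(0)$, the output is positive. With $u=x^{1/3}$,

$$xf'(x)=u(u^5-6u^2+2).$$

The quintic is irreducible by Eisenstein's criterion. Its values at $-1,0,1,2$ alternate in sign, and its derivative has only two real zeros, so it has exactly three real zeros. Its Galois group is therefore $S_5$. As $u$ is expressible by radicals, $xf'(x)\ne0$.

We use standard facts on the absolute logarithmic height $h$ [3, §1.5]. An arithmetic operation on $a,b$ gives height at most $h(a)+h(b)+\log2$, and taking a root does not increase the height. A nonzero algebraic number of degree $D$ has modulus at least $e^{-Dh}$.

If $x$ is produced in $k$ operations, then $xf'(x)$ has degree $O(3^k)$ and height $O(2^k)$. Hence $\epsilon\ge\exp(-O(6^k))$. ∎

On this instance the Descent Algorithm is of the stated type, and each of its iterations takes $O(1)$ operations.

### 3.2 Linear Equations and Data-Independent Bounds

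The ratio $\Delta/\delta_*$ may be large. We can remove it by letting $\delta$ grow with the progress already made. The resulting method also handles linear equations, so it covers the sum of the objectives of [17] and [8].

**Theorem 2** *Let $f$ be as in (1), let Assumption 2.1 hold, and suppose that $f_*=\inf_\Omega f$ is finite, where $\Omega=\{x\ge0:Ax=q\}$. Given $x^0\in\Omega$ and $\alpha>f(x^0)$, a certified point with value below $\alpha$ can be computed in*

$$O\Big(\Big(n+\log\frac{\alpha-f_*}{\alpha-f(x^0)}\Big)\operatorname{llog}n\Big)$$

*iterations. After $O(\operatorname{llog}\epsilon^{-1})$ further iterations, every coordinate is within relative error $\epsilon$ of a strict local minimizer $x^*$ with $f(x^*)<\alpha$. The implied constants are absolute.*

*Proof* Repeatedly call Round$(x,\delta)$ with $\delta=\alpha-f(x)$ until (C) occurs. In case (A), move to $y$. In case (B), move to $y$ if $f(y)\le f(x)+3\delta/4$. Otherwise move to $y'$, which then satisfies $f(y')\le f(x)-\delta/4$.

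The support never grows. A move to $y$ in case (B) shrinks the support and divides $\delta$ by at most $4$, so there are at most $n$ such moves. Every other move multiplies $\delta$ by at least $1+1/400$. Since always $0<\delta\le\alpha-f_*$, the number of rounds is

$$O\Big(n+\log\frac{\alpha-f_*}{\alpha-f(x^0)}\Big).$$

Now apply Proposition 1 and Lemmas 4 and 5. ∎

For example, if $f>0$ and $\alpha=(1+2^{-n})f(x^0)$, the first phase takes $O(n\operatorname{llog}n)$ iterations for all $Q,c,A,q$ and $\psi$.

**Corollary 1** *In the setting of Theorem 1, a point satisfying (2) and $f(x)\le f(x^0)$ can be found in $O\big((n+\log(2+\beta R\Delta/\epsilon))\operatorname{llog}n\big)$ iterations, with an absolute constant.*

*Proof* We may assume that $x^0$ violates (2). If $|x_i^0\nabla_if(x^0)|>\epsilon$, move coordinate $i$ downhill by $\epsilon x_i^0/(\beta R^2)$. By concavity of $\psi$, this lowers $f$ by at least $\epsilon^2/(2\beta R^2)$.

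Otherwise, a Cholesky factorization finds a unit vector $v$, supported on the support of $x^0$, with $v^TX^0\nabla^2f(x^0)X^0v\le-\sqrt\epsilon$. By (3), one of the feasible points $x^0\pm X^0v$ lowers $f$ by at least $\sqrt\epsilon/2$.

Apply Theorem 2 from the new point with $\alpha=f(x^0)$, and finish with (4) and (5). ∎

*Remark 1* Theorem 2 also applies to the unconstrained problem $\min H(x)+\sum_j\psi(|(Dx-q)_j|)$, provided it is bounded below and $H$ is strictly convex on $\ker D$. This includes $\ell_2$-$\ell_p$ regression and anisotropic total variation with an $\ell_p$ penalty. Minimizing $H$ for fixed $w=Dx-q$ leaves a quadratic in $w$ on an affine set. Change signs so that the initial $w$ is nonnegative. The proof of Lemma 5(ii) does not use the signs of the coordinates outside $S$, so the limit is a strict local minimizer without sign constraints.

### 3.3 Finite Upper Bounds

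Now add constraints $x\le b$ with $0<b_i\le R$. In the spirit of [9,17], we measure accuracy at these bounds by complementarity. We seek $0\le x<b$ with

$$-\epsilon\le(b_i-x_i)\nabla_if(x)\le0\quad\text{whenever }x_i>0. \tag{6}$$

Let $B(x)=-\sum_i\log(1-x_i/b_i)\ge0$ and $\Delta=f(x^0)-\min_{0\le x\le b}f(x)$.

**Theorem 3** *Let Assumption 2.1 hold, and let $0\le x^0<b$ and $\epsilon\in(0,1]$. A point satisfying (6) and $f(x)\le f(x^0)+\epsilon(n+B(x^0))$ can be found in*

$$O\Big(\big(\Delta/\epsilon+n+B(x^0)\big)\operatorname{llog}n+\operatorname{llog}(\beta R^2/\epsilon)\Big)$$

*iterations.*

*Proof* Let $\mu=\epsilon/2$ and $\Phi=f+\mu B$. At the current point $x$, put $s=b-x$ and $d_i(y)=(y_i-x_i)/s_i$, and define

$$m(y)=f(y)+\mu B(x)+\mu\sum_i\big(d_i(y)+2d_i(y)^2\big).$$

Then $m(x)=\Phi(x)$. Since $-\log(1-d)\le d+d^2$ for $d\le1/2$,

$$\Phi(y)\le m(y)-\mu\|d(y)\|^2\quad\text{if }y\ge0\text{ and all }d_i(y)\le\tfrac12. \tag{7}$$

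Introduce slack variables $w_i=\frac12-d_i(y)\ge0$ with zero penalty. Minimizing $m$ is then a problem of the form in Section 2. Run one round from $x$ with $\delta=\mu/4$.

In case (A), move to the returned point. By (7), $\Phi$ falls by at least $\mu/1600$.

In case (B), if $m(y')\le m(x)-\delta/4$, move to $y'$; then $\Phi$ falls by at least $\mu/16$. Otherwise $m(y)\le m(x)+3\mu/16$, and we move to $y$. If a slack variable vanishes at $y$, then (7) shows that $\Phi$ falls by at least $\mu/16$. If not, the support of $x$ shrinks and $\Phi$ rises by at most $3\mu/16$. This last event happens at most $n$ times.

In case (C), take two Newton steps for $m$. If now $\|d\|_\infty\ge1/8$, move there; by (7), $\Phi$ falls by at least $\mu/64$. Otherwise (4), applied to the slack variables, shows that $\|d\|_\infty\le1/7$ at all later Newton iterates. As in (5), for $y_i^k>0$,

$$s_i|\nabla_im(y^k)|\le\sqrt{\beta R^2+4\mu}\;4^{-2^k}\sqrt\delta.$$

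This is at most $\mu/7$ after $O(\operatorname{llog}(\beta R^2/\epsilon))$ steps. At that iterate,

$$s_i\nabla_if=s_i\nabla_im-\mu(1+4d_i)\in\big[-\tfrac{12}7\mu,-\tfrac27\mu\big],\qquad 0<b_i-y_i^k\le\tfrac87s_i.$$

So (6) holds, and we stop.

Throughout, $\min f\le f\le\Phi\le\Phi(x^0)+n\mu$. This gives the bounds on the value and on the number of rounds. ∎

## 4 Hardness for the Remaining Penalties

Call the penalty $\psi$ of (1) *piecewise smooth* if finitely many points cut $(0,\infty)$ into intervals on which $\psi$ is $C^5$, and these derivatives have one-sided limits at the cut points. We also require that the cut points, and the one-sided derivatives at cut points and at rational points, can be computed in time polynomial in the number of digits requested.

### 4.1 Removing the Box from a Quadratic Program

Let $g$ be a quadratic on $\mathbb R^N$. A point $z\in[-1,1]^N$ is an *$\eta$ KKT point* if $\nabla_ig(z)\le\eta$ whenever $z_i>-1$, and $\nabla_ig(z)\ge-\eta$ whenever $z_i<1$. Finding such a point is CLS-hard when $g$ and $\eta$ are given in binary [7, main theorem and Lemma A.1].

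We may decrease $\eta$ freely. We also scale $g$ so that $g(0)=0$ and the coefficients of each affine function $\nabla_ig$ have absolute sum at most $1$.

Put $D=\lceil2\log_2\eta^{-1}\rceil$ and $\gamma=2^{-D-2}$. For $\nu=2,3$, define

$$W(z)=(z-1)_+^\nu+(-z-1)_+^\nu.$$

For $\nu=4$, use auxiliary variables $w_1,\dots,w_D$ and define

$$W(z,w)=\tfrac12\sum_{j=1}^{D+1}e_j^2,\qquad e_j=w_{j-1}^2-w_j,\qquad w_0=z,\quad w_{D+1}=0.$$

Kroer, Mehta and Nan [11] also replace box constraints by chains of quartic penalties. Give each $z_i$ its own copy $W_i$, let $Z\in\mathbb R^m$ collect all the variables, and set $F(Z)=\gamma g(z)+\sum_iW_i$.

**Lemma 6** *Let $\eta$ be smaller than a suitable absolute constant. Then $F(Z)\ge\frac18\sum_j|Z_j|^\nu-O(m)$. If $\|\nabla F(Z)\|_\infty\le\zeta:=\eta^{12}$, then replacing each $z_i$ with $|z_i|>1-\eta$ by its sign gives a $3\eta$ KKT point of $g$.*

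*Proof* The growth bound follows from $|g(z)|\le\sum_i(z_i^2/2+|z_i|)$ and, for $\nu=4$, from $(a^2-b)^2\ge a^4/2-b^2$.

For each copy of $W$, we claim that $\omega=\partial W/\partial z$ satisfies

1. $\operatorname{sign}(z)\,\omega\ge2\gamma|z|$ if $|z|\ge1+\eta$;
2. $\operatorname{sign}(z)\,\omega\ge-\gamma\eta$ if $|z|\le1+\eta$;
3. $|\omega|\le\gamma\eta$ if $|z|\le1-\eta$.

For $\nu\le3$ this is immediate from $\gamma\le\eta^2/4$. For $\nu=4$ we have $\omega=2ze_1$ and

$$|2w_je_{j+1}-e_j|=|w_j(1+2e_{j+1})-w_{j-1}^2|\le\zeta\qquad(1\le j\le D). \tag{8}$$

Suppose that $|z|\ge1$ and $e_1<\gamma$. Induction with (8) gives $w_j\ge1-(2^j-1)\gamma\ge3/4$ and $e_{j+1}<\gamma$ for $1\le j\le D$. This contradicts $e_{D+1}=w_D^2$, and proves claim 1.

Now let $|z|\le1+\eta$. If the largest $|w_j|$ exceeded $2$, then for that $j$ we would have $e_{j+1}\ge w_j^2/2$. By (8), $|w_j|(1+w_j^2)\le w_j^2+\zeta$, which is false. So all $|w_j|\le2$.

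If $e_j<0$, then $w_j>0$, and so $e_j\ge4\min\{e_{j+1},0\}-\zeta$. Since $e_{D+1}\ge0$, all $e_j\ge-4^D\zeta$. This gives claim 2, because $4^D\le4\eta^{-4}$ and $\gamma\ge\eta^2/8$.

By (8) we now also have $w_j\ge-2\zeta$, and hence $|w_j|\le w_{j-1}^2+4^D\zeta$. If $|z|\le1-\eta$, induction yields

$$|w_D|\le(1-\eta)^{2^D}+16^D\zeta=O(\eta^4).$$

Running (8) backwards gives $|e_1|\le4^D(w_D^2+\zeta)=O(\eta^4)$, which proves claim 3.

Finally, $|\gamma\nabla_ig+\omega_i|\le\zeta$ for every $i$. Claim 1, applied to the largest $|z_i|$, shows that $\|z\|_\infty<1+\eta$. Claims 2 and 3 give $\operatorname{sign}(z_i)\nabla_ig\le2\eta$ for all $i$, and $|\nabla_ig|\le2\eta$ if $|z_i|\le1-\eta$. The rounding changes each $\nabla_ig$ by at most $\eta$. ∎

### 4.2 Simulation by the Penalty

**Theorem 4** *Fix a piecewise smooth penalty $\psi$ that violates Assumption 2.1. The following problem is CLS-hard: given a strongly convex quadratic $H$, a point $x^0>0$ and $\epsilon$, all rational and in binary, find an $\epsilon$ scaled first order stationary point of (1) with $f(x)\le f(x^0)$.*

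*Proof* We build an instance of (1) that reproduces $F$ at a small scale $r$.

*Step 1: the local form of $\psi$.* Since $\psi$ is $C^1$ and violates Assumption 2.1, there is $t>0$ at which one of the following holds:

- $\psi''$ has a jump. Put $\nu=2$.
- $\psi''$ is continuous and $\psi'''$ jumps upward. Put $\nu=3$.
- $\psi$ is $C^5$ and $\psi''''>0$. Put $\nu=4$.

Choose a rational $t_0$ near which $\psi$ is $C^5$, with $\psi''(t_0)<0$. If $\nu=4$, move $t$ slightly so that we can take $t=t_0$ and $\psi'''(t_0)\ne0$.

Let $G_0(u)$ be $\psi(t_0+u)$ minus its quadratic Taylor polynomial at $u=0$. Let $G(u)$ be $\psi(t+\sigma u)$ minus its quadratic Taylor polynomial from the side $u<0$. Here $\sigma=-1$ if $\psi''$ jumps downward at $t$, and $\sigma=1$ otherwise. Then, with $a>0$,

$$G(u)=\begin{cases}au_+^2+O(|u|^3),&\nu=2,\\ a'u^3+au_+^3+O(u^4),&\nu=3,\\ a'u^3+au^4+O(|u|^5),\quad a'\ne0,&\nu=4.\end{cases} \tag{9}$$

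These expansions may be differentiated once. Both $G$ and $G_0$ are $O(u^2)$ on their whole domains, because $\psi$ grows at most linearly.

*Step 2: the instance.* Put $\xi=rZ$. The first $m$ variables are $x_j=t_0+\xi_j$. The others, called *followers*, have the form $t_0+u_l$ with $G_l=G_0$, or $t+\sigma u_l$ with $G_l=G$. Each follower has an affine *target* $\ell_l(\xi)$. With $v_l=u_l-\ell_l(\xi)$, set

$$f=P(\xi)+\sum_jG_0(\xi_j)+\sum_lG_l(u_l)+r^{-12}\|v\|^2. \tag{10}$$

For any quadratic $P$, this function has the form (1). Given constants $\theta$ and $J$, the followers are as follows.

- For each $j$, one *guard* with $G_l=G_0$ and target $-\xi_j$.
- For each $j$ and each sign, $J$ followers with $G_l=G$. Their target is $\theta(\pm\xi_j-r)$ if $\nu\le3$, and $\pm\theta\xi_j$ if $\nu=4$.
- If $\nu=4$, three more followers with $G_l=G$ for each cubic monomial of $\sum_iW_i$.

Put $\Lambda=Ja\theta^\nu$ if $\nu\le3$, and $\Lambda=4a(1+J\theta^4)$ if $\nu=4$. The cubic monomials of $\Lambda r^4\sum_iW_i$ have the form $-\Lambda r\xi_i^2\xi_j$. By the identity $6y^2z=(z+y)^3+(z-y)^3-2z^3$, each equals $a'(\ell_1^3+\ell_2^3+\ell_3^3)$ for linear forms with coefficients $O((\Lambda r)^{1/3})$. These forms are the targets in the third group.

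Set $v=0$ and collect the following leading terms in the two sums of (10): the explicit terms of (9) for the second group and, if $\nu=4$, the terms $2a\xi_j^4$ of $G_0(\xi_j)+G_0(-\xi_j)$ and the cubic terms of the third group. Their sum is $\Lambda r^\nu\sum_iW_i$ plus a separable quadratic $P_1$ with coefficients $O(r)$. For $\nu=3$ this uses $(\xi-r)^3+(-\xi-r)^3=-6r\xi^2-2r^3$.

Take $P=\Lambda r^\nu\gamma g(z)-P_1$, so that the leading terms of $f$ add up to $\Lambda r^\nu F(Z)$. Let $x^0$ be the point with $\xi=0$ and $v=0$, and let $\epsilon=r^5$.

The constants $\theta$ and $J$ will depend only on $\psi$, as do all constants $C$ below. We take $r$ to be a power of two of order $\eta^{12}/(Cm)$, with $C$ large.

The quadratic $H=f-\sum\psi$ is strongly convex in $(\xi,v)$. Indeed, it consists of $r^{-12}\|v\|^2$, of $P$, and of the negatives of the Taylor polynomials. The latter are convex and contribute $|\psi''(t_0)|I$ to the Hessian in $\xi$, while $\|\nabla^2P\|=O(\gamma+r)$.

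*Step 3: the level set.* Let $x\ge0$ satisfy $f(x)\le f(x^0)+r^\nu$. Note that $f(x^0)=O(mr^\nu)$. Nonnegativity of $x_j$ and of its guard gives $|\xi_j|\le t_0+\|v\|$. Therefore

$$f\ge r^{-12}\|v\|^2-Cm(1+\|v\|^2). \tag{11}$$

It follows that $\|v\|\le r^5$ and $\|\xi\|_\infty\le2t_0$.

For small $\theta$, the followers of the second and third groups then lie in the range of (9). The remainders of the second group add up to $O(\Lambda\theta)\sum_j(|\xi_j|+r)^\nu$. Those of the third group add up to $O((\Lambda r)^{4/3})\sum_j\xi_j^4$. A variable and its guard contribute $O(\xi_j^4+\|v\|)$ together, by Taylor's formula for small $\xi_j$ and by boundedness otherwise. Hence

$$f\ge\Lambda r^\nu F(Z)-C_0(1+\Lambda\theta)\sum_j|\xi_j|^\nu-Cmr^\nu,$$

where $C_0$ does not depend on $\theta$ or $J$. Fix $\theta\le1/(32C_0)$, and then fix $J$ so that $\Lambda\ge32C_0$. The growth bound in Lemma 6 gives $\sum_j|\xi_j|^\nu\le Cmr^\nu$.

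*Step 4: stationarity.* Suppose in addition that $\|X\nabla f(x)\|_\infty\le2\epsilon$. All coordinates are close to $t$ or $t_0$, so $\|\nabla f(x)\|_\infty\le C\epsilon$. Differentiate (10) in $\xi_j$ with $v$ fixed. This moves a bounded number of coordinates at bounded speed. Using the differentiated form of (9), we get

$$\Lambda r^{\nu-1}|\nabla_jF(Z)|\le C\big(\epsilon+\|v\|+(\|\xi\|_\infty+r)^\nu\big)\le Cmr^\nu.$$

Thus $\|\nabla F(Z)\|_\infty\le\eta^{12}$, and Lemma 6 yields a $3\eta$ KKT point of $g$.

*Step 5: rational data.* The instance has $O(N\log\eta^{-1})$ variables. Round $H$ and $x^0$ to a sufficiently large multiple of $\log(m/r)$ binary digits. By (11) and the bound on $\xi$ before it, $\|x\|^2\le\mathrm{poly}(m)(1+f(x)_+)$ for all $x\ge0$. The rounding therefore preserves strong convexity, and its effect on the level set is within the margins $r^\nu$ and $\epsilon$ allowed in Steps 3 and 4. ∎

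Finite upper bounds cause hardness for every piecewise smooth penalty, including the $\ell_p$ penalty.

**Proposition 3** *For every piecewise smooth $\psi$, it is CLS-hard to find a point with the two properties stated in Theorem 3 when $\epsilon$ is given in binary.*

*Proof* Keep $g,\eta,\gamma,t_0$ and $G_0$ as above. Use $2N$ variables $t_0-rv_i$ and $t_0-rv_i'$, all with upper bound $t_0$, so that $v,v'\ge0$. Put $z_i=v_i-1$ and

$$E=\gamma g(z)+\sum_i(v_i+v_i'-2)^2,\qquad f=\Lambda r^2E+\sum_i\big[G_0(-rv_i)+G_0(-rv_i')\big].$$

Start from $v_i=v_i'=1$ and take $\epsilon=r^5$. We have $(v_i+v_i'-2)^2\ge(v_i^2+v_i'^2)/2-4$ and $G_0(u)=O(u^2)$. For a large constant $\Lambda$, the condition on $f(x)$ therefore forces $\|(v,v')\|^2\le CN$.

Let $\zeta=CNr$ with $C$ large. By (6), each partial derivative of $E$ is at least $-\zeta$, and it is at most $\zeta$ unless its variable is at most $\zeta$. In particular $2(v_i+v_i'-2)\ge-\zeta$.

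If $v_i>\zeta$, it follows that $\gamma\nabla_ig\le2\zeta$ and $v_i\le2+\zeta+C\gamma\sqrt N$. If $v_i<2-2\zeta$, then $v_i'>\zeta$, and it follows that $\gamma\nabla_ig\ge-2\zeta$.

Choose $\eta$ so small that $C\gamma\sqrt N\le\eta/2$, and $r$ so that $2\zeta\le\gamma\eta$. Rounding $z$ as in Lemma 6 gives a $2\eta$ KKT point. The data are made rational as in Step 5 above. ∎

## 5 Final Remarks

Corollary 1 and Theorem 4 classify the piecewise smooth penalties for descent to a scaled stationary point of (1) with a bounded level set. If $\psi''$ is concave, the number of arithmetic operations is polynomial in $n$ and $\log(2+\beta R\Delta/\epsilon)$. Otherwise the task is CLS-hard. The six choices of $\varphi$ listed in [2] fall into two groups.

- The soft thresholding, logistic and fraction penalties are $\varphi(s)=s$, $\log(1+\alpha s)$ and $\alpha s/(1+\alpha s)$. These are Bernstein functions, as is $t^p$, and that class is closed under composition [14]. Hence $\psi''''\le0$, and Theorems 1–3 apply.
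- For the hard thresholding, smoothly clipped absolute deviation and minimax concave penalties, $\psi''$ jumps at the point where $\psi$ becomes constant. For rational parameters, Theorem 4 applies.

The upper bounds count exact arithmetic operations, as in [2]; we have not analysed rounding errors. They also require $H$ to be quadratic.

Two parts of the question in [2] are not decided here, even for quadratic $H$. First, Theorem 4 is evidence against a polylogarithmic bound for the second group of penalties, but it does not exclude $O(\epsilon^{-1}\log\epsilon^{-1})$. Second, the criterion of [2] at finite upper bounds requires each coordinate to have a small scaled derivative or to lie within $O(\epsilon)$ of its bound. Condition (6) implies this when it holds with accuracy $\epsilon^2/2$, so for that criterion Theorem 3 gives only the known order $O(\epsilon^{-2})$.

## References

1. A.A. Ahmadi and J. Zhang, Complexity aspects of local minima and related notions, Adv. Math., 397, 108119 (2022).
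2. W. Bian, X. Chen and Y. Ye, Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization, Math. Program., 149, 301–327 (2015).
3. E. Bombieri and W. Gubler, Heights in Diophantine Geometry, Cambridge University Press (2006).
4. X. Chen, D. Ge, Z. Wang and Y. Ye, Complexity of unconstrained $L_2$-$L_p$ minimization, Math. Program., 143, 371–383 (2014).
5. X. Chen, Ph.L. Toint and H. Wang, Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities, SIAM J. Optim., 29, 874–903 (2019).
6. X. Chen, F. Xu and Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, SIAM J. Sci. Comput., 32, 2832–2852 (2010).
7. J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, STOC 2024; full version arXiv:2311.13738.
8. D. Ge, X. Jiang and Y. Ye, A note on the complexity of $L_p$ minimization, Math. Program., 129, 285–299 (2011).
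9. G. Haeser, H. Liu and Y. Ye, Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary, Math. Program., 178, 263–299 (2019).
10. C. He and S. Zhang, Proximal point Newton methods for nonconvex optimization, arXiv:2610.36256 (2026).
11. C. Kroer, R. Mehta and T. Nan, The complexity of computing a competitive equilibrium in Fisher markets with chores, arXiv:2611.11556 (2026).
12. Yu. Nesterov, Implementable tensor methods in unconstrained convex optimization, Math. Program., 186, 157–183 (2021).
13. J. Renegar, On the worst-case arithmetic complexity of approximating zeros of polynomials, J. Complexity, 3, 90–113 (1987).
14. R.L. Schilling, R. Song and Z. Vondraček, Bernstein Functions: Theory and Applications, 2nd ed., De Gruyter (2012).
15. S. Smale, Newton's method estimates from data at one point, in The Merging of Disciplines, Springer, 185–196 (1986).
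16. Y. Ye, A new complexity result on minimization of a quadratic function with a sphere constraint, in Recent Advances in Global Optimization, Princeton University Press (1992).
17. Y. Ye, On the complexity of approximating a KKT point of quadratic programming, Math. Program., 80, 195–211 (1998).
18. S. Zhou, X. Xiu, Y. Wang and D. Peng, Revisiting $L_q$ $(0\le q<1)$ norm regularized optimization, arXiv:2306.14394 (2023).
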